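# How Many Tiers Are Needed to Regulate Identical Banks?

Claude

*Autonomous unpublished manuscript*

### Abstract

Jackson and Pernoud (2025) show that a regulator can gain by dividing identical banks into two groups with different reserve requirements. We ask how many groups, or tiers, it can take to come within a constant factor of the smallest welfare loss. We keep their model, with no recovery from defaulting banks and best-equilibrium clearing, and take the worst case over return distributions under which the $n$ banks are ex ante identical. If the safe asset can cover a bank's gross liabilities, the answer is of order $\log n$. Without that condition, the answer is $\sqrt n$ in a complete core with exchangeable returns, and $n$ in general symmetric networks, each up to logarithmic factors. In these last two cases there are economies in which optimal regulation earns almost all of the available excess return, while every regulation with too few tiers earns almost none.

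## 1 Introduction

Bank regulation is coarse. The Basel surcharge for globally systemic banks, for instance, has five buckets (Passmore and von Hafften, 2017). One might expect a few buckets to be enough whenever banks are similar to each other.

Jackson and Pernoud (2025, Proposition 6) show that one bucket need not be enough, even for identical banks. In a core of mutually indebted banks, freeing some banks and restricting the others can beat every uniform requirement. Their policy has two tiers. How much can be gained by using more?

We answer this question in the worst case over the joint distribution of returns. Banks remain identical throughout: symmetries of the network and of returns carry any bank to any other. As in their core-periphery analysis, a defaulting bank pays nothing and the best clearing equilibrium prevails. The loss from a regulation is the forgone excess return plus expected bankruptcy costs.

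The answer depends on whether a bank holding only the safe asset could pay its gross liabilities without collecting from anyone. If so, we call the economy *covered*. Jackson and Pernoud assume coverage when they study risk-taking, and their core-periphery assumptions rule it out. We obtain three results.

First, in covered economies a few tiers suffice. The best regulation with $k\ge2$ tiers has a loss at most $5n^{1/(k+1)}$ times the optimal loss, and this exponent cannot be improved.

Second, without coverage no fixed number of tiers suffices, even in their complete core. There are exchangeable returns under which the optimum loses almost nothing, while a regulator with up to a constant times $\sqrt{n/\log n}$ tiers can barely improve on requiring every bank to back its deposits fully. Conversely, in every complete core with exchangeable returns, $O(\sqrt n\log^{3/2}n)$ tiers come within a constant factor of the optimum.

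Third, in other symmetric networks the same failure persists with a constant times $n/\log n$ tiers. The value of additional tiers can also arrive all at once: there are economies in which $k$ tiers earn almost none of the excess return and $k+1$ tiers earn almost all of it.

The table gives the order of the number of tiers needed to guarantee a constant multiple of the optimal loss.

| Economies with $n$ identical banks | Necessary | Sufficient |
|---|---|---|
| Covered, any symmetric network | $\log n$ | $\log n$ |
| Complete core, exchangeable returns | $\sqrt{n/\log n}$ | $\sqrt n\log^{3/2}n$ |
| Any symmetric network | $n/\log n$ | $n$ |

Coverage matters because it makes reserves harmless to solvency, so that requirements can be rounded up. Without it, a bank whose debtors fail may survive only if it holds enough of a risky asset that has paid off. Rounding in either direction can then restart a cascade.

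The lower bounds use specially designed distributions with many possible returns. They show what cannot be guaranteed from the network and the symmetry of the banks alone. They are not claims about the two-point distribution in Jackson and Pernoud's Proposition 6.

**Related Literature:** The closest work is Jackson and Pernoud (2025), from which we take the model and the observation that optimal regulation can be asymmetric. Other reasons for making similar banks different appear in Beale et al. (2011) and Wagner (2011). Donaldson, Piacentino, and Yu (2026) design asymmetric debt networks that rank banks for access to liquidity. Here the network is fixed and symmetric. To our knowledge, earlier work does not bound the number of distinct requirements that identical banks need.

Concentrating protection on a few nodes is familiar from network inoculation (Aspnes, Chang, and Yampolskiy, 2006). Delmas, Dronnier, and Zitt (2021) show that uniform vaccination is the worst policy on a directed circle. Our ring example applies this firewall idea at several scales at once.

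In contracting, Segal (2003) and Winter (2004) show that identical agents may all be treated differently in order to eliminate bad equilibria. That motive is absent here. Feldman et al. (2026) and Ding, Li, and Sun (2026) bound the cost of equal pay in teams. Wilson (1989) shows that a few priority classes capture most of the gains from efficient rationing, and our covered case has a similar message.

The proofs borrow geometric grouping (Karmarkar and Karp, 1982), the covering argument behind the Hardy–Littlewood maximal inequality, and the butterfly network with its de Bruijn labeling (see Leighton, 1992).

## 2 A Model of Tiered Regulation

### 2.1 The Network and Defaults

There are $n\ge2$ core banks, each with one unit of capital. Bank $i$ holds a *reserve* $s_i\in[0,1]$ in a safe asset, whose gross return we normalize to one. It invests the rest in its own risky asset, with gross return $p_i\ge0$ and mean $1+\lambda>1$. Its portfolio is worth
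$$x_i=s_i+(1-s_i)p_i .$$
Bank $j$ owes $D_{ij}\ge0$ to Bank $i\neq j$. Each bank also owes $D_0\in(0,1)$ to depositors, possibly through peripheral banks that only pass payments along.

Banks are *identical*: some group $\Gamma$ of permutations preserves both the debts and the distribution of $p$, and can map any bank to any other. Every economy in this paper has this property. It follows that each bank's interbank claims equal its interbank debts, and that all banks have the same gross liabilities $D^L=D_0+\sum_jD_{ij}$. In a *complete-core economy*, $D_{ij}=D>0$ for all $i\ne j$ and returns are exchangeable.

A default costs $\chi\ge D^L$, so a defaulting bank pays nothing. Bank $i$ *withstands* a set $S$ of defaults if
$$x_i-D_0\ge\sum_{j\in S}D_{ij}.$$
Call $S$ *closed* if every bank outside $S$ withstands it. Intersections of closed sets are closed. The default set in the best equilibrium is the smallest closed set, $S(s,p)$. It is reached by starting from the empty set and repeatedly adding banks that do not withstand the current set. A *collapse* is the default of all banks.

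### 2.2 Welfare and Tiers

Let $\bar s$ be the average reserve. The *loss* from a regulation $s$, as a share of the potential excess return $\lambda n$, is
$$L(s)=\bar s+\frac{\chi}{\lambda n}\,\mathbb E|S(s,p)| .$$
A *$k$-tier regulation* takes at most $k$ distinct values. The regulator chooses both the values and their assignment to banks. Let $L_k$ be the least loss among $k$-tier regulations, and let $L^*=L_n$. These minima exist because $L$ is lower semicontinuous. The uniform rule $s_i=D_0$ prevents all defaults and has loss $D_0$.

We let the regulator choose $s$ directly. A minimum requirement achieves the same outcome if it *binds*, meaning that each bank's expected equity strictly decreases in its own reserve, whatever the others hold. Bank $i$'s equity is $(x_i-D_0-\sum_{j\in S^{-i}}D_{ij})^+$, where $S^{-i}$ is the default set when $i$ is made to pay in full. This set does not depend on $s_i$.

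As we check below, requirements bind in all covered economies and in all our constructions. In other economies, our upper bounds compare portfolios, and apply to minimum requirements whenever those bind.

### 2.3 When Reserves Help and When They Hurt

An economy is *covered* if $D^L\le1$. A bank with $p_i\ge1$ is then solvent whatever its reserve, and a bank with $p_i<1$ benefits from reserves. Thus:

**(M)** In a covered economy, a bank that withstands $S$ also withstands every subset of $S$ at any weakly higher reserve.

Moreover, raising $s_i$ by $\delta$ changes equity by at most $\delta(1-p_i)$ in every state. This has mean $-\delta\lambda$, so requirements bind, as in Jackson and Pernoud's Proposition 1.

In our constructions, $D_0\ge1/2$ and all interbank debts are integer multiples of a unit $D$. A bank's *shortfall* is the total of its unpaid claims in this unit. It defaults when its shortfall exceeds its *cushion*, $(x_i-D_0)/D$. A fully safe bank has cushion
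$$\kappa=(1-D_0)/D .$$
A bank is *hit* if its return is zero. Its cushion is then at most $\kappa$, and is negative exactly when $s_i<D_0$.

Fix $\eta\in(0,1/4]$. For $z\ge0$ and $a\in[0,\eta]$, define the return
$$T(z,a)=1+\frac{D(z-\kappa)}{1-a}>0 .$$
A bank with this return has cushion
$$z+(\kappa-z)\frac{s_i-a}{1-a}. \tag{1}$$
We use two consequences of (1).

**(T1)** If $z<\kappa$, the bank survives a shortfall of $z$ if and only if $s_i\ge a$. If $z>\kappa$, it does so if and only if $s_i\le a$.

**(T2)** Call the return *sharp* if $|\kappa-z|\,\eta/(1-\eta)<1/2$. The cushion then differs from $z$ by less than $1/2$ whenever $s_i\le\eta$. If also $z>\kappa$, it is below $z+1/2$ for every $s_i$.

A *scenario* is a finitely supported, $\Gamma$-invariant distribution of nonnegative returns. Scenarios can be combined as rare crises.

**Lemma 1.** *Fix a symmetric network, $D_0$, and finitely many scenarios with weights $A_j>0$. There is an economy on this network in which requirements bind and*
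$$L(s)=\bar s+\frac1n\sum_jA_j\,\mathbb E_j|S(s,p)|,$$
*where $\mathbb E_j$ is the expectation in scenario $j$. If the scenarios are exchangeable, so are its returns.*

Proofs not given in the text are in the Appendix.

## 3 A Motivating Example

We first show that the unique optimum, up to relabeling, can treat no two banks alike.

Take a complete core with $\kappa=n$, which is covered. Let $\eta=1/(4n)$ and let $\delta>0$ be small. For $j=1,\dots,n-1$, scenario $j$ lines the banks up at random and gives the $t$-th bank the sharp return $T(t-1,(n-j)\delta)$. Its weight is $A_j=\delta(j+1)^2/(n+1)$.

Suppose all reserves are at most $\eta$, and let $h_j$ be the number of banks holding at least $(n-j)\delta$. In scenario $j$, defaults run down the line and stop at the first such bank. The expected number of defaults is therefore $(n+1)/(h_j+1)-1$. Since $\sum_is_i\ge\delta\sum_jh_j$,
$$nL(s)\ge\delta\sum_j\Big[h_j+\frac{(j+1)^2}{h_j+1}\Big]-\sum_jA_j ,$$
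with equality exactly when every reserve lies in $\{0,\delta,\dots,(n-1)\delta\}$.

Each bracket is uniquely minimized at $h_j=j$. So the best such regulation assigns the reserves $0,\delta,\dots,(n-1)\delta$, one to each bank. Its loss is proportional to $\delta$, so for small $\delta$ it also beats every regulation with a reserve above $\eta$.

By (M), these requirements can be rounded up without causing any additional default. Now consider instead a complete core with at least four banks, $D_0=0.9$, and $D=0.04$, which is not covered. A bank with return $0.975$ survives two defaults only if $s_i\ge0.2$. A bank with return $1.025$ survives three defaults only if $s_i\le0.2$. A reserve of $0.2$ passes both tests, and any other reserve fails one. Section 5 builds on this conflict.

## 4 Regulation in Covered Economies

**Proposition 1.** *In every covered economy:*

*(i) $L_k\le L^*+1/k$ for all $k\ge1$;*

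*(ii) $L_k\le5\,n^{1/(k+1)}L^*$ for all $k\ge2$.*

Part (i) follows from rounding up. Sorting banks into groups of geometrically increasing size, and rounding up within each group, gives a factor of order $n^{1/k}$. To obtain the exponent in (ii), we save a tier by rounding the few highest requirements *down*. This can be dangerous, since those banks may be the ones that stop cascades. We repair the damage by overlaying the regulation with a randomly relabeled copy of itself. Each copy usually keeps the cascade away from the weakened banks of the other.

**Proposition 2.** *For all integers $b\ge2$ and $J\ge1$, there is a covered economy on a directed ring of $n=b^{J+1}$ banks in which $L^*>0$ and*
$$L_k\ge\frac{b\,(J-k+1)}{8J}\,L^*\qquad\text{for all }k\le J .$$

Taking $J=k$ gives a ratio of at least $n^{1/(k+1)}/(8k)$. Thus, for each fixed $k\ge2$, Proposition 1(ii) is tight up to a constant. In particular, the worst-case ratio for two tiers is of order $n^{1/3}$.

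The construction has crises of $J$ different severities. Severe ones call for a few high firewalls, and mild ones for many low firewalls. A coarse regulation must either neglect some severity or overspend on it.

## 5 Regulation Without Coverage

### 5.1 The Complete Core

Both parts of Proposition 1 fail in the network that Jackson and Pernoud study.

**Proposition 3.** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. If $1\le k\le c_\varepsilon\sqrt{n/\log n}$ and $D_0\in[1/2,1)$, then there is a complete-core economy with $n$ banks and deposits $D_0$ in which*
$$L_k\ge D_0-\varepsilon\qquad\text{and}\qquad L^*\le\varepsilon .$$
*In this economy $D^L\le1+n(1-D_0)$.*

Thus $k$ tiers improve on the uniform rule by at most $\varepsilon$. If banks are thinly capitalized, with $D_0\ge1-\varepsilon$, then every $k$-tier regulation retains at most $2\varepsilon$ of the excess return, while the optimum retains at least $1-\varepsilon$. Letting $D_0$ approach one also shows that coverage cannot be weakened in Proposition 1 to $D^L\le1+\delta$, for any $\delta>0$.

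The intuition is that a crisis works like a poll. If about $r$ random banks are stressed, the number that fail measures the distribution of reserves to within about $1/\sqrt r$. Some crises are contained only if enough banks lie above a given reserve, and others only if enough lie below it. Together they pin down the whole distribution. A distribution with $k$ steps misses a smooth target by order $1/k$, which a poll of order $k^2$ banks detects. When $k^2$ is small relative to $n$, the defaults caused by the poll itself cost little.

The next result shows that, up to logarithms, no exchangeable distribution requires more tiers.

**Proposition 4.** *There is an absolute constant $C$ such that, in every complete-core economy,*
$$L_k\le200\,L^*\qquad\text{whenever }k\ge C\sqrt n\,\log^{3/2}n .$$

The proof rounds requirements toward the median. This matters only for a bank that would fail at the median reserve but survives at its own. If many banks would fail at the median, a constant fraction of the system defaults under the optimum too. If few would, the effect of rounding is comparable to the randomness in which banks receive which returns.

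### 5.2 General Symmetric Networks

In a complete core, a cascade responds only to the number of defaults. In other networks it also responds to their identities.

**Proposition 5.** *Let $\varepsilon\in(0,1)$, let $J\ge4$ be a power of two, and let $m=1+\log_2J$. Let $n=2JmM$, where $M\ge3$ is an integer and $JM\ge40/\varepsilon$. For every $k<J$ and $D_0\in[1/2,1)$, there is an economy with $n$ identical banks and deposits $D_0$ in which*
$$L_k\ge D_0-\varepsilon\qquad\text{and}\qquad L_J\le\frac{40}{\varepsilon}\cdot\frac{J}{J-k}\cdot\frac mn .$$
*In this economy $D^L\le1+n(1-D_0)$.*

With $M=3$ and $k=J/2$, the regulator has at least $n/(12\log_2n)$ tiers and still loses at least $D_0-\varepsilon$, while the optimal loss is at most $80\log_2n/(\varepsilon n)$. With $k=J-1$ and $M=\lceil20/\varepsilon^2\rceil$, one additional tier lowers the loss from at least $D_0-\varepsilon$ to at most $\varepsilon$.

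Here a crisis works like a search. Each failing bank on a path has two main creditors. Under the right regulation, exactly one of them fails, and the shock determines whether it is the safer or the riskier one. After about $\log_2J$ steps, the cascade reaches a bank whose reserve must lie in a randomly chosen narrow interval. A regulation that leaves many such intervals empty faces a substantial chance of collapse.

The resulting ratio is close to the largest possible.

**Remark 1.** *In every economy, $L_1\le nL^*$.*

To see this, let $\phi(a)=\Pr[a+(1-a)p_1<D_0]$. Any regulation $s$ has at least $\sum_i\phi(s_i)$ expected defaults. The uniform reserve $a$ has at most $n^2\phi(a)$, since a cascade must start with some bank for which $x_i<D_0$. Averaging over $a=s_1,\dots,s_n$ gives the claim.

Together with Proposition 5, this shows that for every fixed $k$ the worst-case ratio $L_k/L^*$ is of order $n$.

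### 5.3 The Number of Tiers

For a class of economies, let $K(n)$ be the least $k$ such that $L_k\le200L^*$ in every economy of the class with at most $n$ banks.

**Corollary 1.**

*(i) For covered economies, $K(n)=\Theta(\log n)$.*

*(ii) For complete-core economies, $K(n)=\Omega(\sqrt{n/\log n})$ and $K(n)=O(\sqrt n\log^{3/2}n)$.*

*(iii) For all economies with identical banks, $K(n)=\Omega(n/\log n)$ and $K(n)\le n$.*

*The same holds if $200$ is replaced by any larger constant.*

## 6 Discussion

### 6.1 Scope of the Results

The constructions involve many banks, rare crises, and large bankruptcy costs, and we have not optimized the constants. When $D^L$ is close to one in Propositions 3 and 5, interbank claims are small in absolute terms but still large relative to the buffer $1-D_0$. We have assumed zero recovery and no bailouts throughout.

Logarithmic gaps remain in parts (ii) and (iii) of Corollary 1. We also leave open how many tiers are needed when returns are independent, and how many bring a complete core within a factor $1+\varepsilon$ of the optimum.

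### 6.2 Concluding Remarks

Similarity among banks does not by itself justify coarse regulation. In this model a justification comes from coverage, which ensures that a stricter requirement never causes a default. Without coverage, the asymmetry that Jackson and Pernoud found with two tiers can extend to a nearly linear number of tiers, and can account for almost all of the surplus from risky investment.

## Appendix: Proofs

We use four standard inequalities.

- **(P1)** (Kolmogorov.) For independent mean-zero variables with total variance at most $V$, the probability that some partial sum exceeds $\Delta$ in absolute value is at most $V/\Delta^2$.
- **(P2)** (Hoeffding, 1963.) A sum of $m$ independent variables, each in an interval of length $\ell$, deviates from its mean by at least $t$ in a given direction with probability at most $\exp(-2t^2/(m\ell^2))$. The same holds for sampling without replacement.
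- **(P3)** If $Y$ is binomial with mean $\mu$, then $\Pr[Y\ge2\mu+t]$ and $\Pr[Y\le\mu/2-t]$ are at most $e^{-t}$, by Markov's inequality for $e^{\pm Y}$.
- **(P4)** A hypergeometric variable with mean $\mu\ge16$ has variance at most $\mu$, and so exceeds $\mu/2$ with probability at least $3/4$.

In a complete core, let $N_c$ be the number of banks with cushion below $c$. A set of size $c$ is closed exactly when it contains all these banks. Hence
$$|S(s,p)|=\min\{c\in\{0,\dots,n\}:N_c\le c\}. \tag{2}$$

For Propositions 3 and 5, call $s$ *lax* if at least $\varepsilon n$ banks hold less than $D_0$. Any other regulation has $L(s)\ge(1-\varepsilon)D_0\ge D_0-\varepsilon$. To bound $L_k$, it therefore suffices to show that each lax $k$-tier regulation collapses with probability at least $1/A_j$ in some scenario $j$, since then $L(s)\ge1$.

### Proof of Lemma 1

Let scenario $j$ occur with probability $\pi A_j$. Otherwise every return is $2$ and no bank defaults. As $\pi\to0$, we have $\lambda\to1$. Setting $\chi=\lambda/\pi$ gives the formula for $L$, and $\chi\ge D^L$ for small $\pi$.

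Raising $s_i$ by $\delta$ lowers Bank $i$'s equity by $\delta$ outside the scenarios and raises it by at most $\delta$ in them. So requirements bind once $\pi\sum_jA_j<1/2$. ∎

### Proof of Proposition 1

For (i), round an optimal regulation up to $\{1/k,2/k,\dots,1\}$ and apply (M).

For (ii), let $s$ be optimal, with banks numbered so that $s_1\ge\dots\ge s_n$. Let $b=\lceil n^{1/(k+1)}\rceil\ge2$ and $B=\{1,\dots,b-1\}$. Define $u_i=s_{b^j}$, where $j\ge1$ is the least integer with $i\le b^{j+1}$. Then $u$ has at most $k$ values, and $u_i\ge s_i$ for $i\notin B$. Summing over the $j\ge2$ with $b^j<n$,
$$\sum_iu_i\le b\Big[b\,s_b+\sum_j(b^j-b^{j-1})s_{b^j}\Big]\le b\sum_is_i .$$

For $g\in\Gamma$, define $gs$ by $(gs)_{g(i)}=s_i$. Let $v$ be the coordinatewise maximum of $u$ and $gu$. It has at most $k$ values, and $\bar v\le2b\bar s$.

Suppose $B\cap gB=\emptyset$. Fix $p$, and write $S=S(s,p)$ and $S'=S(gs,p)$. We claim that if $B\cap S'$ and $gB\cap S$ are both empty, then $S\cap S'$ is closed under $v$. Take $i\notin S\cap S'$.

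- If $i\in B$, then $i\notin S'$ and $v_i\ge(gs)_i$.
- If $i\in gB$, then $i\notin S$ and $v_i\ge s_i$.
- Otherwise $v_i\ge\max\{s_i,(gs)_i\}$, and $i$ is outside at least one of $S$ and $S'$.

In each case, (M) shows that $i$ withstands $S\cap S'$. Consequently, in every state,
$$|S(v,p)|\le|S|+n\big(|B\cap S'|+|gB\cap S|\big).$$

Let $f_i=\Pr[i\in S]$ and $F=\sum_if_i$. By symmetry, $\Pr[i\in S']=f_{g^{-1}(i)}$. So $\mathbb E|S(v,p)|\le F+W(g)$, where
$$W(g)=n\sum_{i\in B}\big(f_{g^{-1}(i)}+f_{g(i)}\big).$$

Draw $g$ uniformly from $\Gamma$. Each $g(i)$ and $g^{-1}(i)$ is uniform on the banks. Thus $W$ has mean $2(b-1)F$, and $\Pr[B\cap gB\ne\emptyset]\le(b-1)^2/n$. This last bound is at most $1/2$: that is clear if $b=2$, and otherwise $2(b-1)^2\le(b-1)^{k+1}<n$.

Hence some $g$ has $B\cap gB=\emptyset$ and $W(g)\le4(b-1)F$. For this $g$,
$$L(v)\le(4b-3)L(s)\le5n^{1/(k+1)}L^*. \qquad ∎$$

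### Proof of Proposition 2

Bank $i$ owes $D$ to Bank $i+1$, modulo $n$. Take $D_0=1/2$ and $\kappa=2$, so the economy is covered, and let $\eta=1/8$. Choose $0<\delta\le\eta/(Jb)$, and put $a_j=\delta/b^j$ and $\ell_j=n/b^j$.

For $j=1,\dots,J$, scenario $j$ has weight $\delta b/n$. A uniformly chosen bank is hit, the next $\ell_j$ banks receive $T(1,a_j)$, and the rest receive $T(1/2,0)$. These returns are sharp. If all reserves are at most $\eta$, the cascade stops at the first of the $\ell_j$ banks that holds at least $a_j$. If there is none, the system collapses.

Give Bank $i$ the largest $a_j$ such that $\ell_j$ divides $i$, and zero if there is none. Total reserves are at most $\sum_jb^ja_j=J\delta$. Scenario $j$ has at most $\ell_j\le n/b$ defaults. So $nL^*\le2J\delta$. Also $L^*>0$, since zero reserves lead to defaults.

Now let $s$ have $k$ tiers. If some $s_i>\eta$, then $nL(s)>Jb\delta$, which suffices. Otherwise let $h_j$ count the banks holding at least $a_j$. With $a_{J+1}=0$,
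$$\sum_is_i\ge\sum_j(a_j-a_{j+1})h_j\ge\sum_ja_jh_j/2 .$$
By a union bound, scenario $j$ ends in collapse with probability at least $1-h_j/b^j$. Therefore
$$nL(s)\ge\delta\sum_{j=1}^J\Big[\frac{h_j}{2b^j}+b\Big(1-\frac{h_j}{b^j}\Big)^+\Big].$$

The $j$-th bracket is at least $b/4$ unless $h_j\in(b^j/2,\,b^{j+1}/2)$. These intervals are disjoint subsets of $(0,n)$, and the $h_j$ take at most $k-1$ distinct values in $(0,n)$. So $nL(s)\ge(J-k+1)\delta b/4$. ∎

### Proof of Proposition 3

**Step 1: parameters.** Let $\beta=\varepsilon/14$. Choose an integer $Z\ge2$ with $(4/5)^Z\le\beta$ and $\eta:=1/(4Z)\le\beta$. Set
$$\Delta=\lceil200k/\beta\rceil,\qquad r=200k\Delta,\qquad w=32r,\qquad\kappa=w/\eta,$$
and $D=(1-D_0)/\kappa$. This gives the bound on $D^L$.

Let $U$ be the least power of two that is at least $16(\kappa+1)/\varepsilon$, and let $H=\kappa+U$. For fixed $\varepsilon$, $H=O(k^2)$. So for small enough $c_\varepsilon$,
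$$n\ge8ZH\qquad\text{and}\qquad(2\log_2n+14)H\le\beta n .$$

Call $t_i=\kappa s_i$ the *height* of Bank $i$. Reserves in $[0,\eta]$ correspond to heights in $[0,w]$. Put $\psi(c)=1/4+c/(2w)$, and note that $\psi(w-c)=1-\psi(c)$.

**Step 2: scenarios.** Roles are assigned to banks uniformly at random, so all scenarios are exchangeable.

*Screens, of weight 2 each.* For each $u\in\{1,2,4,\dots,U\}$, there is a scenario in which $\kappa+u$ banks are hit and all others receive $T(\kappa+u,\eta)$.

*Two ladders, of weight 2 each.* In the first, $\kappa-Z$ banks are hit, one bank receives $T(z,\eta)$ for each $z=\kappa-Z,\dots,\kappa-1$, and the rest receive $T(\kappa-1/2,0)$. In the second, $\kappa+1$ banks are hit, one bank receives $T(z,0)$ for each $z=\kappa+1,\dots,\kappa+Z$, and the rest receive $T(\kappa+Z+1/2,0)$.

The ladder returns are sharp. Suppose all heights are at most $w$. By (T1) and (T2), the first ladder collapses exactly when none of its $Z$ tested banks has height $w$. The second collapses exactly when none has height $0$. Otherwise at most $\kappa+Z\le H$ banks default.

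*A poll, of weight 8.* Draw an integer $c\in[w/4,3w/4]$ uniformly, and let
$$q(c)=c-\lceil r\psi(c)\rceil-2\Delta>0 .$$
A fair coin makes the poll *low*, with $(z_0,a)=(0,0)$, or *high*, with $(z_0,a)=(2\kappa-w,\eta)$. Each bank is sampled independently with probability $r/n$, and sampled banks receive $T(z_0,a)$. Of the unsampled banks, $z_0+q(c)$ are hit, or all of them if there are fewer. The remaining banks, the *bystanders*, receive $T(z_0+c,a)$.

Suppose all heights are at most $w$. Write $t_i'=t_i$ in a low poll and $t_i'=w-t_i$ in a high poll. By (1), a sampled bank has cushion $z_0+t_i'$. A bystander has cushion in $[z_0+c,\,z_0+c+2w]$, equal to $z_0+c$ if $t_i'=0$.

Call the sample *accurate* if, for every $y$, the number of sampled banks with $t_i'<y$ is within $\Delta$ of its mean. Ordering banks by $t_i'$ and applying (P1), this fails with probability at most $r/\Delta^2\le\beta$. An accurate sample has at most $2r$ banks, so exactly $z_0+q(c)\le2\kappa$ banks are hit.

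**Step 3: a good regulation.** Give Bank $i$ the height $2w(i-1/2)/n-w/2$, truncated to $[0,w]$. These heights are symmetric about $w/2$, and at least $n/5$ banks lie at each endpoint. For $0<c\le w$, the fraction below $c$ is at most $\psi(c)+1/n$.

In a screen, only hit banks default. Each ladder collapses with probability at most $(4/5)^Z\le\beta$. In a poll with an accurate sample,
$$N_{z_0+c}\le z_0+q(c)+r\psi(c)+r/n+\Delta\le z_0+c ,$$
so by (2) at most $z_0+c\le H$ banks default.

The weights sum to at most $2\log_2n+14$. Hence
$$L^*\le\eta+12\beta+(2\log_2n+14)H/n\le\varepsilon .$$

For the rest of the proof, fix a lax $k$-tier regulation.

**Step 4: reserves above $\eta$.** Suppose that $b\ge1$ banks hold more than $\eta$, and call them *large*. Consider the screen with the greatest $u\le b$. On average at most $b/8$ large banks are hit. So, with probability at least $3/4$, fewer than $b/2$ of them are.

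If $u>b/2$, this event implies that more than $\kappa$ hit banks hold less than $D_0$. If $u\le b/2$, then $u=U$, and more than $\kappa$ hit banks hold less than $D_0$ with probability at least $3/4$, by laxity and (P4). In either case, both events hold with probability at least $1/2$.

More than $\kappa$ banks then default at once, which brings down all hit banks. By (T1), more than $b/2\ge u/2$ further banks default. Every cushion is at most $\kappa+u+u\eta/(1-\eta)<\kappa+3u/2$, so the system collapses. We may therefore assume that all heights lie in $[0,w]$.

**Step 5: the endpoints.** If fewer than $n/(2Z)$ banks have height $0$, or fewer than $n/(2Z)$ have height $w$, then one ladder collapses with probability at least $1/2$. We may therefore assume that each endpoint has at least $n/(2Z)\ge4\kappa$ banks.

**Step 6: what it takes to survive a poll.** Suppose the sample is accurate and there is no collapse. Write the number of defaults as $z_0+y$.

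If $y>c$, all bystanders with $t_i'=0$ default. There are at least $4\kappa-2r-2\kappa>3w$ of them, so $y>c+2w$ and every bank defaults. Thus $y\le c$. All hit banks default, as do all sampled banks with $t_i'<y$. So
$$q(c)+\frac rn\,\#\{i:t_i'<y\}-\Delta\le y .$$

Let $F^-(y)$ and $F^+(y)$ be the fractions of banks with $t_i<y$ and $t_i\le y$, respectively. Surviving an accurate low poll at $c$ thus requires an integer $y\le c$ with
$$c-y\le r\big(\psi(c)-F^-(y)\big)+4\Delta. \tag{3}$$
By reflection, surviving an accurate high poll at $w-c$ requires an integer $y'\ge c$ with
$$y'-c\le r\big(F^+(y')-\psi(c)\big)+4\Delta. \tag{4}$$

**Step 7: few values of $c$ satisfy both conditions.** For each $c$ that admits both (3) and (4), fix such an interval $[y,y']$.

If the interval contains no bank's height, then $F^-(y)=F^+(y')=F^+(c)$. So $|\psi(c)-F^+(c)|\le4\Delta/r$. The function $F^+$ takes at most $2k$ values, and each accounts for at most $16w\Delta/r+1\le513\Delta$ integers $c$. This case covers at most $1026k\Delta$ values.

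For the other case, let the measure $\nu$ place mass $r/n$ at each bank's height, and an additional $9\Delta$ at each distinct height. Its total mass is at most $r+9k\Delta$. Adding (3) and (4) gives
$$y'-y+1\le\nu([y,y']).$$
A minimal subfamily of these intervals with the same union covers no point more than twice. So their union contains at most $2r+18k\Delta$ integers.

In total, at most $2r+1044k\Delta<w/4$ values of $c$ satisfy both conditions, out of $w/2+1$. For each other $c$, either the low poll at $c$ or the high poll at $w-c$ collapses whenever the sample is accurate. The poll therefore collapses with probability at least $(1-\beta)/4\ge1/8$, as required. ∎

### Proof of Proposition 4

We may assume that $n$ is large, since $C$ can be chosen so that $k\ge n$ in the remaining cases. Let $s$ be optimal. With natural logarithms, set
$$\gamma=\frac1{10\sqrt{n\log n}},\qquad B=6\log n+4 .$$

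**Step 1: rounding.** Split the reserves into an upper side, consisting of the $\lceil n/2\rceil$ largest, and a lower side. Let $\sigma$ be the smallest reserve on the upper side. On a side of size $h\ge n/3$, number the positions $1,\dots,h$, moving inward toward $\sigma$. Put $\mu(j)=\min\{j,h+1-j\}$.

Mark every position with $\mu(j)<64B/\gamma$. In addition, for each integer $a\ge0$, the positions with $\mu(j)\in[2^a,2^{a+1})$ form at most two runs, each of length at most $2^a$. In each run, mark every $\lceil\gamma2^a/32\rceil$-th position and the last one. This marks $O(\gamma^{-1}\log n)=O(\sqrt n\log^{3/2}n)$ positions.

Let $j^+$ be the first marked position at or after $j$. Then $j^+=j$ if $\mu(j)<64B/\gamma$, and $j^+\le j+\gamma\mu(j)/32$ always.

Define $s'$ by replacing the reserve at position $j$ with the one at $j^+$. It has the required number of tiers. Upper reserves weakly fall and lower reserves stay at most $\sigma$, so $\bar s'\le2\bar s$.

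By exchangeability, we may fix $p$ and assign banks to positions uniformly at random. Let $d$ and $d'$ be the resulting numbers of defaults under $s$ and $s'$. It remains to show that $\mathbb Ed'\le200\,\mathbb Ed$.

If $\mathbb Ed<1/n$, then no bank has a negative cushion at any reserve used by $s$, and so $d'=0$. Assume from now on that $\mathbb Ed\ge1/n$.

**Step 2: the banks that rounding can harm.** Let $U_c$ be the set of banks whose cushion at reserve $\sigma$ is below $c$. Let $c_1$ be the least $c\in\{0,\dots,n-1\}$ with $|U_c|>n/6$, or $n$ if there is none. Put $U=U_{c_1-1}$, or $U=\emptyset$ if $c_1=0$.

Generate the random assignment in two stages. First assign banks to sides. Then give them independent uniform scores $\xi_i\in[0,1]$, and order each side by increasing score.

Condition on the sides. Cushions are affine in reserves. Let $X$ consist of the banks in $U$ for which moving inward is harmful: those on the upper side with $p_i<1$, and those on the lower side with $p_i>1$. Since $|X|\le n/6$, at least half of each side lies outside $X$.

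Define the *shifted* assignment by replacing $\xi_i$ with
$$f(\xi_i)=\xi_i+\gamma\xi_i(1-\xi_i)$$
for each $i\in X$. The map $f$ is an increasing bijection of $[0,1]$. A bank in $X$ moves inward by the number of banks outside $X$ that it passes. Every other bank moves weakly outward.

**Step 3: the shift exceeds the rounding.** Apply (P3), with $t=6\log n$, to all intervals whose endpoints are multiples of $1/h$. With probability at least $1-n^{-3}$, the following then holds on both sides. Every interval $I\subseteq[0,1]$ contains at most $2h|I|+B$ original scores, and at least $h|I|/4-B$ scores of banks outside $X$. Call this event $G$.

On $G$, a bank with position $j$ and score $\xi$ satisfies $\mu(j)\le2h\min\{\xi,1-\xi\}+B$. So $h\xi(1-\xi)\ge(\mu(j)-B)/4$. If it belongs to $X$ and $\mu(j)\ge64B/\gamma$, it passes at least
$$\gamma(\mu(j)-B)/16-B\ge\gamma\mu(j)/32$$
banks. Thus every bank in $X$ moves from its position $j$ to a position at least $j^+$.

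On $G$, compare $s'$ under the original assignment with $s$ under the shifted assignment.

- A bank in $X$ is weakly farther inward in the latter, so its cushion is weakly lower there.
- A bank for which moving inward is not harmful is weakly farther outward in the latter, so its cushion is again weakly lower there.
- Any remaining bank lies outside $U$ and has a cushion at least as large as at $\sigma$. It is not counted in $N_c$ for any integer $c$ with $0\le c<c_1$.

So, for each such $c$, $N_c$ is weakly larger under the shifted assignment. Let $\Phi=d+n\mathbf 1\{d\ge c_1\}$, and let $\tilde\Phi$ be its value under the shifted assignment. By (2), $d'\le\tilde\Phi$ on $G$.

**Step 4: the shift changes probabilities little.** The density of the shifted scores, evaluated at their realization, is $\prod_{i\in X}1/f'(\xi_i)$. Its logarithm is a sum of at most $n$ independent terms $-\log(1+\gamma(1-2\xi_i))$. Each lies in $[-2\gamma,2\gamma]$. Each has mean at most $\gamma^2$, because $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$.

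Since $n\gamma^2\le1/2$, (P2) shows that the sum exceeds one with probability at most $\exp(-1/(32n\gamma^2))\le n^{-3}$. As $\Phi\le2n$, it follows that $\mathbb E\tilde\Phi\le e\,\mathbb E\Phi+2n^{-2}$. Allowing for the failure of $G$ and averaging over sides,
$$\mathbb Ed'\le e\,\mathbb E\Phi+3n^{-2}. \tag{5}$$

**Step 5: large cascades.** If $c_1=n$, then $\Phi\le2d$. Otherwise $|U_{c_1}|>n/6$, so at least $n/12$ banks in $U_{c_1}$ have cushions that are weakly monotone in the same direction. Each of them has cushion below $c_1$ if it is assigned to the side that is worse for it, and that side has at least $n/3$ positions.

By (P2), at least a sixth of these banks are so assigned, except with probability $e^{-n/216}$. In that case $N_{c_1}\ge n/72$. Also, $d\ge c_1$ implies $d\ge N_d\ge N_{c_1}$. Hence
$$n\Pr[d\ge c_1]\le72\,\mathbb Ed+ne^{-n/216}.$$

Substituting in (5) gives $\mathbb Ed'\le73e\,\mathbb Ed+o(1/n)$, uniformly in $p$ and $s$. Since $73e<199$ and $\mathbb Ed\ge1/n$, the result follows. ∎

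### Proof of Proposition 5

**Step 1: the network.** Let $d=m-1$, so $J=2^d$. A bank is a triple $(b,\ell,j)$ consisting of a string $b\in\{0,1\}^{\mathbb Z_m}$, a *layer* $\ell\in\mathbb Z_m$, and a *copy* $j\in\mathbb Z_M$. Its two *children* are $(b,\ell+1,j)$ and $(b',\ell+1,j)$, where $b'$ is $b$ with coordinate $\ell+1$ flipped.

Each bank owes $2D$ to each child, and $D$ to every other bank in the next layer. Choose $D$ so that $\kappa=5/2$. A layer has $2JM$ banks, so $D^L=D_0+(2JM+2)D\le1+n(1-D_0)$.

Let $\Gamma$ be generated by flips of a fixed coordinate, shifts of the copy, and the simultaneous rotation of coordinates and layers. It is transitive, and it preserves the debts and the child relation.

Give Bank $(b,\ell,j)$ the label $v=\sum_{i=0}^{d-1}b_{\ell-i}2^{d-1-i}\in\{0,\dots,J-1\}$. Then
$$\text{the children of a bank labeled }v\text{ have labels }\lfloor v/2\rfloor\text{ and }\lfloor v/2\rfloor+J/2. \tag{6}$$
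This remains true if the labeling is moved by any element of $\Gamma$.

Let $H=\lceil16/\varepsilon\rceil$, so that each layer has at least $4H$ banks. Choose $\eta\le1/n$ small enough that $T(z,a)$ is sharp for all $z\le H+2$. Choose disjoint intervals $I_v=[\alpha_v,\beta_v]\subset[0,\eta]$, increasing in $v=0,\dots,J-1$. The $J$-tier regulation $s^*$ gives each bank labeled $v$ the midpoint of $I_v$.

**Step 2: a screen, of weight 2.** In each layer, $H$ uniformly chosen banks are hit. Every other bank $i$ receives $T(z_i,\eta)$, where $z_i\in\{H,H+1,H+2\}$ is its shortfall when exactly the hit banks default. Under $s^*$, only the $mH$ hit banks default.

Let $s$ be lax, with $s_i>\eta$ for some $i$. In some layer, a fraction at least $\varepsilon$ of the banks hold less than $D_0$. By (P4) and a union bound, with probability at least $1/2$, at least three of these are hit and Bank $i$ is not hit.

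Since $3>\kappa$, all hit banks in the next layer then default, and so on through every layer. Bank $i$ now defaults by (T1). By (T2), this extra default brings down the whole next layer, and then every layer. We may therefore restrict attention to regulations with all reserves at most $\eta$.

**Step 3: a search, of weight $2J/(J-k)$.** Draw a target $\omega=\sum_{t=1}^d\omega_t2^{t-1}$ uniformly from $\{0,\dots,J-1\}$. Let $w_t=\omega_t$ for $t<d$, and let $w_d$ be an independent fair bit. Define the *quota* of each layer by
$$q_{t-1}=1+w_t\quad(1\le t\le d),\qquad q_d=|w_d-\omega_d| .$$
Assign returns as follows.

- In copy 0, one bank of layer 0, the *root*, is hit.
- In copy 0 of layer $t$, for $1\le t<d$, all banks receive $T(2,\alpha_{J/2})$ if $w_t=0$, and $T(3,\beta_{J/2-1})$ if $w_t=1$.
- In copy 0 of layer $d$, all banks receive $T(2,\alpha_\omega)$ if $w_d=0$, and $T(3,\beta_\omega)$ if $w_d=1$.
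- In copy 1 of layer $t-1$, for $1\le t\le d$, one bank is hit if $w_t=1$.
- In copy 2 of layer $t+1$ (modulo $m$), for $0\le t\le d$, all banks receive $T(q_t+1/2,0)$.
- All other banks receive $T(7/2,0)$.

Finally, move the return vector by an independent uniform element of $\Gamma$. Equivalently, move the regulation. The next two steps hold for every such element.

**Step 4: under $s^*$, each layer has exactly its quota of defaults.** Suppose that the defaults in layer $t-1$ consist of one bank in copy 0 and $w_t$ banks in copy 1. The children of the first bank have shortfall $2+w_t$. The other banks in copy 0 of layer $t$ have shortfall $1+w_t$, and survive by (T2).

For $t<d$, (T1) and (6) show that exactly one child defaults: the one whose label has leading bit $w_t$. By repeated use of (6), the two children reached in layer $d$ have labels $\omega'$ and $\omega'+J/2$, where $\omega'=\sum_{t<d}\omega_t2^{t-1}$. The child labeled $\omega$ survives. The other defaults exactly when $w_d\ne\omega_d$.

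Banks in copy 2 have shortfall equal to the preceding layer's quota, and survive. Banks with return $T(7/2,0)$ have shortfall at most $3$, and also survive. The set described is therefore closed, and it has at most $2m$ members. Thus
$$L(s^*)\le\frac1n+\frac{2mH}{n}+\frac{2J}{J-k}\cdot\frac{2m}{n}\le\frac{40}{\varepsilon}\cdot\frac{J}{J-k}\cdot\frac mn .$$

**Step 5: under $k$ tiers, the search often ends in collapse.** Let $s$ have $k$ tiers, all at most $\eta$. If a layer exceeds its quota, all $2^m\ge4$ banks in copy 2 of the next layer default. Every cushion is below $4$, so the system collapses.

Say that a bank *splits* if one child holds at most $\beta_{J/2-1}$ and the other holds at least $\alpha_{J/2}$. Starting at the root, follow a path of defaulting banks. At step $t$, the children of the current bank have shortfall at least $2+w_t$. If $t<d$ and the current bank splits, move to the child with the lower reserve when $w_t=0$, and to the other when $w_t=1$. That child defaults by (T1).

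For $t<d$, let $E_t$ be the event that the path reaches a bank in layer $t-1$ that does not split. This event depends only on $w_1,\dots,w_{t-1}$. On $E_t$, either both children hold less than $\alpha_{J/2}$, or both hold more than $\beta_{J/2-1}$. So for at least one value of $w_t$, both default. Layer $t$ then has at least $2+w_{t+1}>q_t$ defaults.

Let $E_d$ be the event that the path reaches layer $d-1$ and no bank's reserve lies in $I_\omega$. This event is independent of $w_d$. On $E_d$, each of the two children defaults for at least one value of $w_d$. The two possible quotas $q_d$ sum to one. So for at least one value of $w_d$, layer $d$ exceeds its quota.

The events $E_1,\dots,E_d$ are disjoint, and each leads to collapse with conditional probability at least $1/2$. One of them occurs whenever $I_\omega$ contains no reserve, which has probability at least $(J-k)/J$. The search therefore collapses with probability at least $(J-k)/(2J)$, the reciprocal of its weight. ∎

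### Proof of Corollary 1

The upper bounds follow from Proposition 1(ii) with $k=\max\{2,\lceil\log_2n\rceil\}$, from Proposition 4, and from $L_n=L^*$.

For the lower bounds, let $Q\ge200$ be the factor to be guaranteed.

For (i), use Proposition 2 with $b=\lceil16Q\rceil$ and $J=\lfloor\log_bn\rfloor-1$. Every $k\le J/2$ then has $L_k>QL^*$.

For (ii), use Proposition 3 with $D_0=1/2$ and $\varepsilon=1/(4Q)$.

For (iii), use Proposition 5 with $D_0=1/2$, $\varepsilon=1/4$, $M=3$, and $k=J/2$, where $J$ is the largest power of two with $6J(1+\log_2J)\le n$. Then $k=\Omega(n/\log n)$ and $L_k\ge1/4$, while $L^*=O(1/J)$. ∎
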